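# A Sharp Conditioning Threshold for Nonlinear Consensus in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Kao and Subramanian proposed running the NEXT algorithm with element-wise nonlinear consensus, by averaging through bi-Lipschitz transformations or by choosing any point of a shrunk cube hull, and stated that convergence is retained. We show that this fails in general, and determine exactly how far it holds for smooth unconstrained problems on a fixed connected graph. Let $\kappa$ be the ratio of the common curvature bounds of the agents' surrogate functions. For each graph, dimension and scheme we identify a constant $\Gamma\ge1$. With small, nonincreasing, non-summable step sizes, NEXT converges for all objectives, surrogates and admissible consensus choices if and only if $\kappa<(\Gamma+1)/(\Gamma-1)$. Above this value it can diverge on strongly convex quadratics. We compute $\Gamma$ exactly for the cube hull on the complete graph. In dimension $d\ge2$, the largest $\kappa$ that is safe on all networks is $(\sqrt d+1)/(\sqrt d-1)$, for every positive shrinking factor and every distortion larger than one. The same constant $\Gamma$ gives the exact best and worst small-step rates on an isotropic quadratic.

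**Keywords:** Network consensus, distributed optimization, nonlinear transformation, lower bounds, tug-of-war

## 1 Introduction

Primal methods for distributed optimization combine local descent with averaging over a network. In the NEXT algorithm [4], each agent obtains its descent direction from its own strongly convex surrogate function and a tracked estimate of the total gradient. Convergence holds however differently the agents choose their surrogates, and later work has quantified how good surrogates improve the rate [13]. The averaging step is also flexible: once gradients are tracked separately, the decision variables can be mixed with weights that are only row stochastic [12]. Known limits on this flexibility include the loss of linear speedup for stochastic gradients on time-varying networks [14]. In these works all coordinates are mixed with the same weights.

Motivated by nonlinear gossip [8], Kao and Subramanian [7] went further. Their agents may average each coordinate through a time-varying, agent-dependent bi-Lipschitz transformation, or move to any point of a shrunk bounding box of their neighbors' iterates. They state that NEXT still converges in both cases [7, Theorems 5 and 9, Section 5.1], and they leave open whether a speed advantage can be proved.

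Element-wise rules are known to distort Euclidean geometry. The coordinate-wise midpoint can leave the convex hull [3], and error bounds for coordinate-wise robust aggregation contain factors of order $\sqrt{\min\{n,d\}}$, for $n$ agents in dimension $d$ [5]. These facts concern a single round of aggregation. To follow such errors through a network, we use additive eigenvalues of monotone homogeneous maps [6]. The maps that arise are those of biased tug-of-war [10] and of expectiles [2].

We ask two questions. For which surrogates is the freedom offered in [7] safe? When it is safe, how much speed can it provide? One observation answers both. The agents' directions are gradient steps with relative error at most $(\kappa-1)/(\kappa+1)$, and element-wise consensus multiplies this error by a constant $\Gamma$ in the worst case. As for the classical gradient method with relative errors [11], convergence is guaranteed when the resulting error is below one.

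We obtain three groups of results.

1. A two-agent example contradicts the statements of [7] cited above. We replace them by a necessary and sufficient condition, $\kappa<(\Gamma+1)/(\Gamma-1)$, valid for unconstrained problems with small steps on every connected graph.
2. We evaluate or bound $\Gamma$ for both schemes. On large rings, an arbitrarily mild nonlinearity lowers the tolerable condition number from infinity to about $1+2/\sqrt d$ in high dimension.
3. On an isotropic quadratic with small steps, we find the exact largest speed-up over linear consensus. It is below two whenever convergence is guaranteed.

To our knowledge, no threshold of this kind was known. Our examples do not contradict the results of [7] on convex hulls (Theorem 8) or on gradient descent with smooth transformations (Theorem 6).

Section 2 gives the model, and Section 3 gives the example and the threshold. Sections 4 and 5 treat the values of $\Gamma$ and the speed limit. Section 6 concludes, and the longer proofs are in the appendices.

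## 2 Models and Assumptions

### 2.1 Distributed Optimization Setup

There are $n\ge2$ agents on a connected undirected graph of diameter $D$. The set $Nb(i)$ consists of $i$ and its neighbors. The matrix $W$ is symmetric and doubly stochastic, with $W_{ij}>0$ exactly when $j\in Nb(i)$. Hence $\sigma=\|W-\frac1n\mathbf1\mathbf1^\top\|_2<1$. The agents minimize $F=\sum_if_i$ over $\mathbb R^d$ with step sizes $\alpha[t]$.

**Assumption A**

- **(A1)** Each $f_i$ has a Lipschitz gradient, and may be non-convex.
- **(A2)** $F$ is coercive.
- **(A3)** The step sizes are positive and nonincreasing, and $\sum_t\alpha[t]=\infty$.

Throughout, $m=\min\{n,d\}$. For vectors $x_1,\dots,x_n\in\mathbb R^d$, we write $\bar x$ for their average and $X^l\in\mathbb R^n$ for the vector of their $l$-th coordinates. For $v\in\mathbb R^n$, let $sp(v)=\max v-\min v$. Inequalities between vectors, and addition of scalars to vectors, are element-wise.

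### 2.2 The NEXT Algorithm

Agent $i$ has a surrogate $\tilde f_i(\cdot;x)$ at each point $x$. The constants $0<\mu\le L$ below are common to all agents.

**Assumption F**

- **(F1)** $\tilde f_i(\cdot;x)$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
- **(F2)** $\nabla\tilde f_i(x;x)=\nabla f_i(x)$.
- **(F3)** $\nabla\tilde f_i(w;\cdot)$ is Lipschitz, uniformly in $w$.

Apart from the constant $L$, these are the surrogate assumptions of [4]. A *quadratic surrogate* is the linearization of $f_i$ at $x$ plus $\frac12(w-x)^\top H_i(w-x)$, where $\mu I\preceq H_i\preceq LI$. We set
$$\kappa=\frac L\mu,\qquad c=\frac12\Big(\frac1\mu+\frac1L\Big),\qquad r=\frac12\Big(\frac1\mu-\frac1L\Big).$$
Given an estimate $g$ of the total gradient, agent $i$ computes the direction
$$\Delta_i(x,g)=\arg\min_w\big\{\tilde f_i(x+w;x)+(g-\nabla f_i(x))^\top w\big\}.$$
For a quadratic surrogate, $\Delta_i(x,g)=-H_i^{-1}g$.

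**Algorithm 1 (NEXT with element-wise consensus).** Choose $x_i[0]$, set $y_i[0]=\nabla f_i(x_i[0])$, and repeat for all $i$:

1. $z_i[t]=x_i[t]+\alpha[t]\,\Delta_i(x_i[t],n\,y_i[t])$.
2. Obtain $x_i[t+1]$ from $\{z_j[t]:j\in Nb(i)\}$ by a consensus scheme.
3. $y_i[t+1]=\sum_jW_{ij}y_j[t]+\nabla f_i(x_i[t+1])-\nabla f_i(x_i[t])$.

### 2.3 Definitions Regarding the Consensus Schemes

We describe a scheme by the largest value it permits in each coordinate.

**Definition 1.** Given $T:\mathbb R^n\to\mathbb R^n$, let $T^-(v)=-T(-v)$. We call $T$ an *envelope* if:

- **(T1)** $T$ is monotone, and $T(av+b)=aT(v)+b$ for scalars $a\ge0$ and $b$.
- **(T2)** $T^-\le T$.
- **(T3)** For some $\vartheta\in(0,\frac12]$, we have $T_i(v)\le\vartheta\min_{Nb(i)}v+(1-\vartheta)\max_{Nb(i)}v$ for all $i$ and $v$.

A run of Algorithm 1 is *admissible* if $T^-(Z^l[t])\le X^l[t+1]\le T(Z^l[t])$ for all $l$ and $t$. The *upper rule* always takes the right-hand side, and the *lower rule* always takes the left-hand side.

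The *shrunk cube hull* with factor $\delta\in[0,1)$ is the bounding box of $\{z_j:j\in Nb(i)\}$, scaled by $\delta$ about its center. Choosing any point in it is the same as being admissible for
$$T_i(v)=p\max_{Nb(i)}v+q\min_{Nb(i)}v,\qquad p=\frac{1+\delta}2,\quad q=\frac{1-\delta}2.\tag{1}$$
This is an envelope with $\vartheta=q$. Its upper rule is a shrunk form of the max operation.

The *transformation scheme* sets $x_{i,l}[t+1]=\varphi^{-1}\big(\sum_jW_{ij}\varphi(z_{j,l}[t])\big)$. Here $\varphi$ is strictly monotone and may be chosen online for each $i,l,t$. The Lipschitz constants of $\varphi$ and $\varphi^{-1}$ are at most $L_+$ and $L_-$. We call $\Lambda=L_+L_-$ the *distortion*, and define
$$T_i(v)=\max_{s\in[1,\Lambda]^n}\frac{\sum_jW_{ij}s_jv_j}{\sum_jW_{ij}s_j}.\tag{2}$$
This is the dual formula for an expectile [2]. It is an envelope, with $\vartheta$ equal to the smallest positive entry of $W$ divided by $\Lambda$.

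**Fact 2.** *Every run of the transformation scheme is admissible for (2). The upper and lower rules of (2) are runs of the transformation scheme.*

*Proof.* The value $\xi=\varphi^{-1}(\sum_jW_{ij}\varphi(v_j))$ solves $\sum_jW_{ij}s_j(v_j-\xi)=0$, where $s_j\in[1,\Lambda]$ is $L_-$ times an absolute secant slope of $\varphi$. Hence $T_i^-(v)\le\xi\le T_i(v)$.

Conversely, $\xi=T_i(v)$ satisfies $\max_s\sum_jW_{ij}s_j(v_j-\xi)=0$. It is therefore produced by $\varphi(w)=\max\{\Lambda(w-\xi),\,w-\xi\}/L_-$. For $T^-$, replace max by min. ∎

## 3 The Threshold for Convergence

### 3.1 An Example with Two Agents

**Example 3.** Let $n=d=2$ and $W=\frac12\mathbf1\mathbf1^\top$. Take
$$f_i(x)=\tfrac52\mathbf1^\top x+\tfrac12x^\top H_ix,\qquad H_1=\begin{bmatrix}7&4\\4&3\end{bmatrix},\quad H_2=\begin{bmatrix}3&4\\4&7\end{bmatrix},$$
and let each agent use $f_i$ itself as its surrogate. Start both agents at the origin. Then $2y_i=\nabla F(0)=(5,5)$, and the directions are $(1,-3)$ and $(-3,1)$. In each coordinate the agents must combine the values $\alpha$ and $-3\alpha$.

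The fixed transformation $\varphi(w)=\max\{w,w/3\}$ returns $0$. The shrunk cube hull also contains $0$ when $\delta\ge\frac12$. Thus the agents stay at the origin for every step-size sequence, although the minimizer is $-\frac5{18}\mathbf1$.

With the constraint set $[-4,4]^2$, this example meets the hypotheses of [7, Theorems 5 and 9] and violates their conclusions. The argument in [7] establishes agreement and then appeals to the descent analysis of [4]. That analysis needs the consensus step to preserve the average. Here the consensus step moves the average as far as the descent step does.

### 3.2 Drift and Amplification

Suppose agent $i$ adds $u_i$ to a scalar variable before every application of the upper rule. The network then moves at a definite average speed $\lambda(u)$.

**Lemma 4.** *For each $u\in\mathbb R^n$ there is a unique number $\lambda(u)$ for which*
$$T(h+u)=h+\lambda(u)\tag{3}$$
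*has a solution $h$. One can take $0\le h\le C_0\|u\|_\infty$, where $C_0=4D\vartheta^{-D}$. Moreover:*

*(i) If $T(h'+u)\ge h'+a$ for some vector $h'$ and scalar $a$, then $\lambda(u)\ge a$.*

*(ii) $\lambda$ is monotone, $\lambda(au+b)=a\lambda(u)+b$ for $a\ge0$, and $-\lambda(-u)\le\lambda(u)$.*

*(iii) $\lambda(u)<\max u$ unless $u$ is constant.*

*Proof.* See Appendix A. Existence is an instance of nonlinear Perron–Frobenius theory [6]. ∎

By (ii), $\lambda$ is $1$-Lipschitz in the sup norm and $|\lambda(u)|\le\lambda(|u|)$. For the cube hull, $\lambda(u)$ is the mean payoff of tug-of-war with running payoff $u$, in which the maximizing player moves with probability $p$.

**Definition 5.** The *amplification constant* and the *critical condition number* are
$$\Gamma=\max_U\Big(\sum_{l=1}^d\lambda(U^l)^2\Big)^{1/2},\qquad\kappa^*=\frac{\Gamma+1}{\Gamma-1}\in(1,\infty].$$
The maximum is over $n\times d$ matrices $U$ whose rows have Euclidean norm at most one, and $U^l$ is column $l$.

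The maximum is attained at some $U\ge0$. We have
$$1\le\Gamma\le\sqrt m,\qquad\text{and }\Gamma<\sqrt m\text{ if }m\ge2.\tag{4}$$
The lower bound uses one column of ones. The upper bound follows from $\lambda(U^l)\le\max_iU_{il}$ and $\sum_l\max_iU_{il}^2\le m$. By Lemma 4(iii), equality forces all columns to be constant, and then $\Gamma\le1$.

For linear consensus, $\lambda(u)$ is the mean of $u$, so $\Gamma=1$ and $\kappa^*=\infty$. Note also that $\kappa<\kappa^*$ is equivalent to $r\Gamma<c$.

### 3.3 NEXT with Element-wise Consensus

**Theorem 6.** *Fix the graph, $W$, the dimension, an envelope $T$, and $0<\mu\le L$. Let the step sizes satisfy (A3).*

*(a) Suppose $\kappa<\kappa^*$. For all objectives and surrogates satisfying Assumptions A and F, there is $\bar\alpha>0$ with the following property. If $\lim_t\alpha[t]<\bar\alpha$, then every admissible run is bounded, $x_i[t]-\bar x[t]\to0$, and $\nabla F(\bar x[t])\to0$. If $F$ is also strongly convex, the distance to its minimizer is $O\big(\exp(-\beta\sum_{s<t}\alpha[s])\big)$ for some $\beta>0$.*

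*(b) Suppose $\kappa\ge\kappa^*$. There are quadratic surrogates and identical convex objectives with bounded gradients, satisfying Assumptions A and F, with the following property. For every step-size sequence there is a common initial point from which the upper rule has bounded iterates and $\|\nabla F(x_i[t])\|=\Gamma$ for all $i,t$.*

*(c) Suppose $\kappa>\kappa^*$. There are quadratic surrogates, identical strongly convex quadratic objectives, and $\bar\alpha>0$ with the following property. If $\alpha[0]\le\bar\alpha$, the upper rule gives $\|\bar x[t]\|\to\infty$ from a nonempty open set of initial points.*

*Proof.* See Appendices B and C. ∎

Diminishing step sizes meet the condition in (a) automatically. The failures in (b) and (c) use one fixed, memoryless rule and involve no heterogeneity of objectives. The instance in (b) also works on the nonnegative orthant, the constraint set used for the cube hull in [7].

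## 4 Evaluating the Threshold

### 4.1 The Shrunk Cube Hull

**Theorem 7.** *Let $T$ be the envelope (1), and let $d\ge2$.*

*(a) On the complete graph,*
$$\Gamma^2=\frac m4\Big[(1+\delta)^2+\frac{(1-\delta)^2}{m-1}\Big].$$

*(b) On every connected graph, $\frac{2\delta}{1+\delta}\sqrt m\le\Gamma<\sqrt m$.*

*(c) If $D\ge(d-1)(2k+1)$ for an integer $k\ge0$, then $\Gamma\ge\big[1-\big(\frac{1-\delta}{1+\delta}\big)^{k+1}\big]\sqrt d$.*

*Proof.* See Appendix D. ∎

For fixed $\delta>0$, part (b) shows that $\kappa^*-1$ has order $m^{-1/2}$ on every graph. For $n=d=2$ and $\delta=\frac12$, part (a) gives $\kappa^*=9+4\sqrt5$. This is the condition number in Example 3, which therefore lies exactly at the threshold.

For the parameters simulated in [7], namely $n=19$, $d=38$ and $\delta=0.9$, part (b) gives $1.59<\kappa^*<1.64$. Those simulations use identical isotropic surrogates, so they have $\kappa=1$.

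### 4.2 Nonlinear Transformations

Let $\gamma_W$ be one minus the second largest eigenvalue of $W$. By the *ring* we mean the cycle on $n\ge3$ nodes with all nonzero weights equal to $\frac13$.

**Theorem 8.** *Let $T$ be the envelope (2), with $\Lambda>1$.*

*(a) On every connected graph, $\Gamma^{-2}\ge1-\dfrac{(\Lambda-1)^2}{2\Lambda\gamma_W}$.*

*(b) If $W=\frac1n\mathbf1\mathbf1^\top$, then $\Gamma\le\dfrac{\Lambda+1}{2\sqrt\Lambda}$. Moreover, $\Gamma$ tends to this bound as $n\to\infty$ with $d\ge n$.*

*(c) On the ring, if $n\ge d(2k+1)$ for an integer $k\geq 0$, then $\Gamma\ge\big[1-\frac6{\Lambda-1}\big(\frac3{\Lambda+2}\big)^k\big]\sqrt d$.*

*(d) On the ring, let $d\ge2$ and $\kappa\ge41$. Then $\kappa<\kappa^*$ if $\Lambda-1\le\frac6{n\sqrt\kappa}$, and $\kappa>\kappa^*$ if $\Lambda-1\ge\frac{121}{n\sqrt\kappa}$.*

*Proof.* See Appendix E. ∎

By (b), uniform averaging on complete graphs is safe for all $n$ and $d$ when
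$$(\sqrt\kappa-1)(\sqrt\Lambda-1)<2,$$
and the constant $2$ cannot be increased. On large rings, (d) shows that the tolerable distortion tends to one.

**Corollary 9.** *Let $d\ge2$ and $\kappa_d=(\sqrt d+1)/(\sqrt d-1)$. If $\kappa\le\kappa_d$, Theorem 6(a) applies to every envelope on every connected graph. If $\kappa>\kappa_d$, then for any $\delta>0$ and any $\Lambda>1$, the failures of Theorem 6(b) and (c) occur for both schemes on all sufficiently large rings.*

*Proof.* By (4), $\Gamma<\sqrt d$. By Theorems 7(c) and 8(c), $\Gamma\to\sqrt d$ on rings as $n\to\infty$. ∎

## 5 The Largest Possible Speed-up

The mechanism that can reverse descent can also strengthen it, by the same amount.

**Theorem 10.** *Let Assumptions A and F hold with $F(x)=\frac12\|x\|^2$. Start all agents at $x_0\ne0$, use a constant step size $\alpha$, and fix $\tau>0$. As $\alpha\to0$, uniformly over admissible runs,*
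$$e^{-(c+r\Gamma)\tau}-O(\sqrt\alpha)\le\frac{\|\bar x[\lfloor\tau/\alpha\rfloor]\|}{\|x_0\|}\le e^{-(c-r\Gamma)\tau}+O(\sqrt\alpha).$$
*For suitable $x_0$ and quadratic surrogates, the lower rule attains the left side and the upper rule attains the right side, up to $O(\sqrt\alpha)$.*

*Proof.* See Appendix F. ∎

Among surrogates with given $\mu$ and $L$, the best exponent for linear consensus is $c+r$. Nonlinear consensus raises it to exactly $c+r\Gamma$, which proves a speed advantage of the kind sought in [7] whenever $r>0$ and $\Gamma>1$.

The best and worst exponents always sum to $2c$, however. If convergence is guaranteed, then $r\Gamma<c$ and the gain is below a factor of two. If $\kappa=1$, no admissible choice changes the exponent.

## 6 Conclusion and Future Directions

For unconstrained problems with small steps, one constant determines both when element-wise consensus is safe for NEXT and how much it can accelerate NEXT on an isotropic quadratic. It lies between $1$ and $\sqrt{\min\{n,d\}}$, and on large rings it approaches the upper value for any fixed nonlinearity in the two schemes.

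Our convergence theorem assumes exact local solutions, and we have not optimized $\bar\alpha$. The threshold for constrained problems remains open. The threshold also concerns the whole family of admissible choices. Particular choices, such as smooth transformations or the gradient-oriented rules of [7], may converge beyond it.

# Appendices

## A The Span and Drift Lemmas

By (T1), $T$ is nonexpansive in the sup norm. We consider sequences in $\mathbb R^n$ satisfying
$$T^-(v[t]+b[t])\le v[t+1]\le T(v[t]+b[t]).\tag{5}$$
The next lemma adapts the span argument of [7].

**Lemma 11.** *Assume (5). In one step, $\max v$ increases and $\min v$ decreases by at most $\|b[t]\|_\infty$. Moreover,*
$$sp(v[t+D])\le(1-\vartheta^D)\,sp(v[t])+2\sum_{k=t}^{t+D-1}\|b[k]\|_\infty.$$

*Proof.* The first claim follows from (T3). Write $B$ for the last sum. Then
$$\min v[t]-B\le v[t+D]\le T^D(v[t])+B.$$
By induction from (T3), $T^k(v)_i\le\max v-\vartheta^ksp(v)$ whenever $i$ is within distance $k$ of a minimizer of $v$. Take $k=D$. ∎

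**Proof of Lemma 4.** For $\beta\in(0,1)$, the contraction $v\mapsto T(\beta v+u)$ has a fixed point $v_\beta$, and $(1-\beta)\|v_\beta\|_\infty\le\|u\|_\infty$. Thus $v_\beta=T(v_\beta+b)$ with $\|b\|_\infty\le2\|u\|_\infty$. Lemma 11, applied to this constant sequence, gives $sp(v_\beta)\le C_0\|u\|_\infty$. For $h_\beta=v_\beta-\min v_\beta$ we have
$$T(\beta h_\beta+u)=h_\beta+(1-\beta)\min v_\beta.$$
A subsequential limit as $\beta\to1$ gives (3) and the bound on $h$.

For (i), let $i$ maximize $h'-h$, with maximum $M$. Then
$$h_i'+a\le T_i(h'+u)\le T_i(h+u)+M=h_i'+\lambda(u).$$
This also proves uniqueness and monotonicity. The scaling and translation rules follow from (T1). If $h$ solves (3) for $-u$, then (T2) gives $T(-h+u)\ge-h-\lambda(-u)$. Hence $\lambda(u)\ge-\lambda(-u)$.

For (iii), monotonicity gives $\lambda(u)\le\max u$. If equality holds, then $w=h+u$ satisfies $T(w)\ge w$. By (T3), every neighbor of a maximizer of $w$ is a maximizer, so $w$ is constant. Then $T(w)=w$, and (3) gives $u=\lambda(u)\mathbf1$. ∎

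**Lemma 12.** *Suppose (5) holds for $s\le t<s'$, with $b[t]=\alpha[t]u[t]$ and $\|u[t]-u\|_\infty\le\eta$. Let $A=\sum_{t=s}^{s'-1}\alpha[t]$ and $R=A\eta+C_0\alpha[s]\|u\|_\infty$. Then*
$$\min v[s]-A\lambda(-u)-R\le v[s']\le\max v[s]+A\lambda(u)+R.$$
*Under the upper rule, both bounds hold with speed $\lambda(u)$. Under the lower rule, both hold with speed $-\lambda(-u)$.*

*Proof.* Let $h\ge0$ be given by Lemma 4. If $v[t]\le a+\alpha[t]h$ for a scalar $a$, then (3) gives
$$v[t+1]\le a+\alpha[t](\lambda(u)+\eta)+(\alpha[t]-\alpha[t+1])\max h+\alpha[t+1]h.$$
Start from $a=\max v[s]$ and telescope to get the upper bound. Apply it to $-v$ for the lower bound.

Under the upper rule, $v[t]\ge a+\alpha[t]h$ implies
$$v[t+1]\ge a+\alpha[t](\lambda(u)-\eta)+\alpha[t+1]h.$$
Start from $a=\min v[s]-\alpha[s]\max h$. The lower rule is symmetric. ∎

## B The Window Lemma

**Lemma 13.** *(i) The map $\Delta_i$ is Lipschitz, and $\|\Delta_i(x,g)+cg\|\le r\|g\|$.*

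*(ii) For $g\ne0$ and $\|u\|\le1$, there is a symmetric $H$ with $\mu I\preceq H\preceq LI$ and $-H^{-1}g=-cg+r\|g\|u$.*

*Proof.* The vector $w=\Delta_i(x,g)$ satisfies $\nabla\tilde f_i(x+w;x)=\nabla f_i(x)-g$. Strong convexity, (F3) and (A1) give Lipschitz continuity.

For a $\mu$-strongly convex function with $L$-Lipschitz gradient, a displacement $w$ and the corresponding gradient difference $\xi$ satisfy
$$(\mu+L)\,\xi^\top w\ge\mu L\|w\|^2+\|\xi\|^2$$
[9, Theorem 2.1.12]. By (F2) we have $\xi=-g$, and the inequality rearranges to $\|w+cg\|^2\le r^2\|g\|^2$.

For (ii), take $H^{-1}=cI-r\|u\|Q$. Here $Q$ is a symmetric orthogonal matrix sending $g/\|g\|$ to $u/\|u\|$, and $Q=I$ if $u=0$. ∎

For a run of Algorithm 1, define
$$g[t]=\nabla F(\bar x[t]),\qquad G=\|g\|,\qquad S=\max_lsp(X^l),\qquad Y=\Big(\sum_i\|y_i-\bar y\|^2\Big)^{1/2}.$$
Put $E=S+Y$ and $N=G+E$. In the next lemma, $C$, $\rho<1$ and $A_0\le1$ are positive constants that do not depend on the run or the step sizes.

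**Lemma 14.** *Consider an admissible run and a window $[s,s']$ with $A=\sum_{t=s}^{s'-1}\alpha[t]\le A_0$. For $s\le t\le s'$,*
$$N[t]\le CN[s],\qquad\|x_i[t]-\bar x[s]\|\le C(S[s]+AN[s]).\tag{6}$$
*At the end of the window,*
$$E[s']\le C(\rho^{s'-s}+\alpha[s])N[s],\tag{7}$$
*and $\bar x[s']-\bar x[s]=Av+e$, where*
$$\|v+cg[s]\|\le r\Gamma G[s],\qquad\|e\|\le C\big(E[s]+(A^2+\alpha[s])G[s]\big).\tag{8}$$
*Let $\Delta$ be the matrix with rows $\Delta_i(\bar x[s],g[s])$. One can take $v_l=\lambda(\Delta^l)$ under the upper rule, and $v_l=-\lambda(-\Delta^l)$ under the lower rule.*

*Proof.* Since $W$ is doubly stochastic, $n\bar y[t]=\sum_i\nabla f_i(x_i[t])$. Hence $\|ny_i[t]-g[t]\|\le CE[t]$. By Lemma 13, the directions at time $t$ have norm at most $CN[t]$. Lemma 11 now gives, for some $\rho_1<1$,
$$\|x_i[t]-\bar x[s]\|\le CS[s]+C\sum_{k=s}^{t-1}\alpha[k]N[k],\tag{9}$$
$$S[t]\le C\rho_1^{t-s}S[s]+C\sum_{k=s}^{t-1}\rho_1^{t-k}\alpha[k]N[k].$$
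The tracking update and the one-step case of (9) give
$$Y[t+1]\le\sigma Y[t]+C(S[t]+\alpha[t]N[t]).$$
Therefore, for a fixed $\rho\in(\max\{\rho_1,\sigma\},1)$,
$$E[t]\le C\rho^{t-s}E[s]+C\sum_{k=s}^{t-1}\rho^{t-k}\alpha[k]N[k].\tag{10}$$
Let $N^*$ be the maximum of $N$ on the window. From (9), (10) and (A1), we get $N^*\le CN[s]+CAN^*$. Choose $A_0$ so that the last term is at most $N^*/2$. This proves (6), and (10) then gives (7).

By (6), (10) and Lemma 13(i), the direction of agent $i$ stays within $\eta=C(E[s]+AN[s])$ of row $i$ of $\Delta$ throughout the window. Apply Lemma 12 in each coordinate. It yields the decomposition, the bound on $e$, and the assertions for the two rules, with
$$-\lambda(-\Delta^l)\le v_l\le\lambda(\Delta^l).$$
Finally, Lemma 13(i) allows us to write $\Delta^l=-cg_l[s]+rG[s]U^l$, where the rows of $U$ have norm at most one. Lemma 4(ii) gives
$$|v_l+cg_l[s]|\le rG[s]\,\lambda(|U^l|).$$
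Square and sum over $l$. ∎

## C Proof of Theorem 6

For a small $\tau\le A_0/2$ and step sizes at most $\bar\alpha\le\tau^2$, divide time into windows, ending each as soon as its step sizes sum to at least $\tau$. Each window has $\tau\le A\le2\tau$ and at least $\tau/\bar\alpha$ steps. Use unprimed symbols for the start of a window and primed symbols for its end. Lemma 14 gives
$$\|e\|\le C(E+\tau^2G),\qquad E'\le\epsilon(G+E).\tag{11}$$
For fixed $\tau$, we can make $\epsilon$ arbitrarily small by reducing $\bar\alpha$.

### Part (a)

Let $\gamma=c-r\Gamma>0$, and begin the windows once $\alpha[t]\le\bar\alpha$. By (8), $g^\top v\le-\gamma G^2$. Smoothness of $F$ and (11) give
$$F(\bar x')\le F(\bar x)-\gamma\tau G^2+C_1(\tau^2G^2+GE+E^2).$$
Fix $\tau\le\gamma/(4C_1)$, and use $C_1GE\le\frac{\gamma\tau}4G^2+\frac{C_1^2}{\gamma\tau}E^2$. With $M=C_1+C_1^2/(\gamma\tau)$, we obtain
$$F(\bar x')\le F(\bar x)-\tfrac{\gamma\tau}2G^2+ME^2.$$
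Define $V=F(\bar x)-\min F+(M+2)E^2$. Choose $\bar\alpha$ so that $2(M+2)\epsilon^2\le\min\{1,\gamma\tau/4\}$. Then
$$V'\le V-\tfrac{\gamma\tau}4G^2-E^2.\tag{12}$$
Thus $G^2+E^2$ is summable over the starts of windows, and (6) gives $N[t]\to0$. Boundedness follows from (12), coercivity and (6).

If $F$ is strongly convex, then $F(\bar x)-\min F$ is comparable to $G^2$. By (12), $V$ decreases by a fixed factor in each window. Since $A\le2\tau$, the stated rate follows from (6).

### The extremal surrogates

Let $U\ge0$ attain $\Gamma$, with rows $u_i$. Set $g^\circ_l=\lambda(U^l)\ge0$, so that $\|g^\circ\|=\Gamma$. Replace by zero any column with $g_l^\circ=0$. By Lemma 13(ii), there are quadratic surrogates with
$$-H_i^{-1}g^\circ=-cg^\circ+r\Gamma u_i.$$
For $g\in\mathbb R^d$, let $\Phi_l(g)$ be $\lambda$ applied to the vector of $l$-th coordinates of $-H_1^{-1}g,\dots,-H_n^{-1}g$. The map $\Phi$ is positively homogeneous and $K$-Lipschitz with $K=\sqrt d/\mu$. By Lemma 4(ii),
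$$\Phi(g^\circ)=(r\Gamma-c)\,g^\circ.\tag{13}$$

### Part (b)

Apply the construction with $L$ replaced by $\kappa^*\mu\le L$. Then $r\Gamma=c$, so $\Phi(g^\circ)=0$. Let $\Delta$ have rows $-H_i^{-1}g^\circ$.

Let $\psi(w)=w^2/2$ for $|w|\le1$, and $\psi(w)=|w|-\frac12$ otherwise. Give every agent the objective
$$f_i(x)=\frac1n\sum_la_l\psi(x_l),\qquad a_l=\begin{cases}g_l^\circ,&g_l^\circ>0,\\1,&g_l^\circ=0.\end{cases}$$
It is convex and coercive, and its gradient is bounded and Lipschitz.

Start all agents at $x_0$, where $x_{0,l}=1+(1+C_0\alpha[0])\|\Delta^l\|_\infty$ if $g_l^\circ>0$, and $x_{0,l}=0$ otherwise. In the latter case $\Delta^l=0$.

We show by induction that $\nabla f_i(x_i[t])=g^\circ/n$ for all $i$. This holds at time zero. If it holds up to time $t$, then $ny_i=g^\circ$ and the directions are the rows of $\Delta$ up to that time. Lemma 12, with $\eta=0$ and $\lambda(\Delta^l)=0$, gives
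$$|x_{i,l}[t+1]-x_{0,l}|\le C_0\alpha[0]\|\Delta^l\|_\infty.$$
Coordinates with $g_l^\circ>0$ therefore remain at least $1+\|\Delta^l\|_\infty$, and the others remain zero. This completes the induction and proves (b). It also shows that all local solutions $x_i+\Delta_i$ lie in the nonnegative orthant.

### Part (c)

Let $\omega=r\Gamma-c>0$, $\hat g=g^\circ/\Gamma$ and $\zeta=\min\{1,\omega/(4K)\}$. Use the extremal surrogates, and set
$$f_i(x)=\frac1{2n}x^\top Bx,\qquad B=\hat g\hat g^\top+\zeta(I-\hat g\hat g^\top).$$
Write $g=B\bar x=a\hat g+b$ with $b\perp\hat g$. We claim that the conditions
$$a>0,\qquad\|b\|\le\zeta a,\qquad E\le\tau^2a\tag{14}$$
pass from each window to the next.

Under (14), equation (13) gives $\|\Phi(g)-\omega a\hat g\|\le K\zeta a\le\omega a/4$. Also $G\le2a$, so (11) gives $\|e\|\le C\tau^2a\le A\omega a/4$ for small $\tau$. Lemma 14 yields
$$\bar x'-\bar x=A\omega a\,\hat g+\xi,\qquad\|\xi\|\le A\omega a/2.$$
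Multiplying by $B$, we find
$$a'\ge(1+A\omega/2)a,\qquad\|b'\|\le\zeta a+\zeta A\omega a/2\le\zeta a'.$$
Choose $\bar\alpha$ so that $3\epsilon\le\tau^2$. Then $E'\le3\epsilon a\le\tau^2a'$, which proves the claim.

If all agents start at $\hat g$, then $a=1$ and $b=0$, $E=0$. Hence (14) holds for all nearby initial points. From these points, $a=\hat g^\top\bar x$ grows geometrically from window to window. By (6), $\bar x$ moves by at most $C\tau a\le a/2$ within a window when $\tau$ is small. Thus $\|\bar x[t]\|\to\infty$. ∎

## D Proof of Theorem 7

**(a)** On the complete graph, $h=0$ solves (3), so $\lambda(u)=p\max u+q\min u$. Put $\xi^2=p^2+q^2/(m-1)$.

Given $U$, choose a set $I$ of exactly $m$ agents containing a maximizer $i(l)$ of each column. For $U\ge0$,
$$\lambda(U^l)\le pU_{i(l),l}+\frac q{m-1}\sum_{i\in I\setminus\{i(l)\}}U_{il}\le\xi\Big(\sum_{i\in I}U_{il}^2\Big)^{1/2}.$$
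Squaring and summing gives $\Gamma^2\le m\xi^2$.

For equality, take an $m\times m$ block with diagonal entries $p/\xi$ and other entries $q/((m-1)\xi)$. Let any further columns be zero, and let any further rows copy the first. All rows have norm one, and each of the first $m$ columns has $\lambda=\xi$.

**(b) and (c)** We may assume $\delta>0$. Put $\beta=q/p$, and let $u$ be the indicator of the ball of radius $k$ about a node $o$. We claim that
$$\lambda(u)\ge1-\beta^{k+1}.\tag{15}$$
For $j\ge-1$, define
$$\epsilon_j=\frac{\beta^{k-\min\{j,k\}}-\beta^{k+1}}{p-q}\ge0,$$
so that $\epsilon_{-1}=0$. Set $w_i=-\sum_{0\le j<\mathrm{dist}(i,o)}\epsilon_j$.

A node at distance $j\ge1$ from $o$ has a neighbor at distance $j-1$, and no neighbor is farther than $j+1$. Hence, including the case $j=0$,
$$T_i(w)-w_i\ge p\epsilon_{j-1}-q\epsilon_j=\begin{cases}-\beta^{k+1},&j\le k,\\1-\beta^{k+1},&j>k.\end{cases}$$
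Lemma 4(i), with $h'=w-u$, proves (15).

Indicators of disjoint balls are feasible columns in Definition 5. Taking $m$ singletons proves the lower bound in (b), and the upper bound is (4). For (c), take $d$ centers spaced $2k+1$ apart on a shortest path of length $D$. ∎

## E Proof of Theorem 8

Let $\mathcal P$ consist of the matrices $P_{ij}=W_{ij}s_{ij}/\sum_kW_{ik}s_{ik}$ with $s_{ij}\in[1,\Lambda]$. Let $\Pi$ be the set of their stationary distributions. Equation (3) gives $h+\lambda(u)\ge P(h+u)$ for every $P\in\mathcal P$, with equality for some $P$. Multiplying by a stationary distribution gives
$$\lambda(u)=\max_{\nu\in\Pi}\nu^\top u.$$
Cauchy–Schwarz now yields, for any $\nu^1,\dots,\nu^k\in\Pi$ with $k\le d$,
$$\sum_i\Big(\frac1k\sum_{l=1}^k(\nu_i^l)^2\Big)^{1/2}\le\Gamma\le\sqrt n\max_{\nu\in\Pi}\|\nu\|.\tag{16}$$
For the left inequality, take row $i$ of $U$ to be the unit vector proportional to $(\nu_i^1,\dots,\nu_i^k,0,\dots,0)$, and use $\Gamma\ge k^{-1/2}\sum_{l\le k}\lambda(U^l)$.

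We also use Kantorovich's inequality. For a random variable $s\in[1,\Lambda]$, the bound $s^2\le(\Lambda+1)s-\Lambda$ implies
$$\frac{\mathbb Es^2}{(\mathbb Es)^2}\le\frac{(\Lambda+1)^2}{4\Lambda}.\tag{17}$$

**(a)** Write $P_{ij}=W_{ij}(1+\epsilon_{ij})$. Then $\sum_jW_{ij}\epsilon_{ij}=0$, and (17) gives
$$\sum_jW_{ij}\epsilon_{ij}^2\le\varepsilon^2:=\frac{(\Lambda-1)^2}{4\Lambda}.$$
Let $\nu$ be stationary for $P$, and put $Q=\nu^\top(I-W)\nu=\frac12\sum_{ij}W_{ij}(\nu_i-\nu_j)^2$. Stationarity gives
$$Q=\sum_{ij}\nu_iW_{ij}\epsilon_{ij}(\nu_j-\nu_i)\le\varepsilon\|\nu\|\sqrt{2Q}.$$
Consequently $\gamma_W(\|\nu\|^2-1/n)\le Q\le2\varepsilon^2\|\nu\|^2$. Combine this with (16).

**(b)** Here $h=0$ solves (3), so only distributions $\nu\propto s\in[1,\Lambda]^n$ are needed. Inequalities (16) and (17) give the upper bound.

For $d\ge n$, the $n$ cyclic shifts of such a $\nu$ give $\Gamma\ge\sqrt n\|\nu\|$ in (16). Let $\lfloor n/(\Lambda+1)\rfloor$ entries of $s$ equal $\Lambda$, and let the rest equal one. Then $n\|\nu\|^2\to(\Lambda+1)^2/(4\Lambda)$.

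**(c)** We use the Metropolis construction, which is also used to bias random walks in [1]. Put $b=(\Lambda+2)/3$, and let $\nu$ be a positive distribution with $\nu_j\le b\nu_i$ for all adjacent $i,j$. For adjacent nodes set $P_{ij}=\frac13\min\{1,\nu_j/\nu_i\}$, and put the remaining mass on the diagonal.

This chain is reversible with respect to $\nu$. Its nonzero entries lie in $[\frac1{3b},1-\frac2{3b}]$, so their ratios are at most $3b-2=\Lambda$. Hence $\nu\in\Pi$.

In particular, $\nu_i\propto b^{-\mathrm{dist}(i,o)}$ belongs to $\Pi$. Its mass outside the ball of radius $k$ about $o$ is at most $2b^{-k}/(b-1)$. Use the indicators of $d$ disjoint balls as the columns of $U$.

**(d)** On the ring, $\gamma_W=\frac43\sin^2(\pi/n)\ge16/(3n^2)$. If $\Lambda-1\le6/(n\sqrt\kappa)$ and $\kappa\ge41$, part (a) gives
$$1-\Gamma^{-2}\le\frac{27}{8\kappa}<\frac{4\kappa}{(\kappa+1)^2}=1-\frac{r^2}{c^2}.$$
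Thus $r\Gamma<c$.

For the converse, let $a=\sqrt{10/(\kappa-1)}\le\frac12$ and $\nu_i^\pm=(1\pm a\cos(2\pi i/n))/n$. Adjacent ratios are at most $1+4\pi a/n$. This is at most $b$ when $\Lambda-1\ge121/(n\sqrt\kappa)$, so $\nu^\pm\in\Pi$ by the construction in (c). Using (16) and $\sqrt{1+x}\ge1+(\sqrt2-1)x$ on $[0,1]$, we get
$$\Gamma\ge\frac1n\sum_i\sqrt{1+a^2\cos^2(2\pi i/n)}>1+\frac{a^2}5=\frac cr.\qquad∎$$

## F Proof of Theorem 10

Use windows of $k=\lceil\alpha^{-1/2}\rceil$ steps. Then $\sqrt\alpha\le A\le2\sqrt\alpha$, and $O(\alpha^{-1/2})$ windows cover the horizon. Here $g=\bar x$, and (7) gives $E'\le C\alpha N$. Since $S[0]=0$, (6) shows that the first window moves $\bar x$ by $O(\sqrt\alpha)$.

After the first window, $J=G+E/\sqrt\alpha$ is $O(1)$. By (6) and (7), $J'\le(1+C\sqrt\alpha)J$. Hence $N=O(1)$ over the horizon, and $E=O(\alpha)$ at the start of every later window. For these windows, (8) gives
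$$\bar x'=\bar x+Av+O(\alpha),\qquad\|v+c\bar x\|\le r\Gamma\|\bar x\|.$$
It follows that
$$e^{-(c+r\Gamma)A}\|\bar x\|-O(\alpha)\le\|\bar x'\|\le e^{-(c-r\Gamma)A}\|\bar x\|+O(\alpha).$$
The errors accumulate to $O(\sqrt\alpha)$. By (6), a final incomplete window contributes another $O(\sqrt\alpha)$. This proves both bounds.

For attainment, take $x_0=g^\circ$ from Appendix C. With the extremal surrogates and the upper rule, $v=\Phi(\bar x)$ and $\Phi(g^\circ)=-(c-r\Gamma)g^\circ$.

Alternatively, use Lemma 13(ii) to choose $-H_i^{-1}g^\circ=-cg^\circ-r\Gamma u_i$, and apply the lower rule. Then $v$ is again a positively homogeneous Lipschitz function of $\bar x$. Its value at $g^\circ$ has coordinates
$$-\lambda(cg_l^\circ+r\Gamma U^l)=-(c+r\Gamma)g_l^\circ.$$

In either case, let $\omega$ be the corresponding number $c\mp r\Gamma$. The distance between $\bar x[t]$ and $e^{-\omega\alpha t}g^\circ$ grows over each window after the first by at most a factor $1+CA$, plus $O(\alpha)$. It therefore remains $O(\sqrt\alpha)$ over the horizon. ∎
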